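# Sharp Rates for the Membership Inference Security of Quantized Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A model restricted to a finite codebook reveals little about its training data once it almost always selects the same codeword. Aubinais, Formont, Piantanida and Gassiat made this precise with an asymptotic upper bound on $\log(1-\mathrm{MIS})$, where MIS is the Membership Inference Security, and proposed its exponent $r_n$ as an indicator for ranking quantizers. In this work, we determine the leakage $1-\mathrm{MIS}$ itself. For balanced attacks, we prove a finite-sample expansion that allows codebooks of any size. Under the assumptions of the earlier theorem it gives an asymptotic equivalent, constant included, which shows that $r_n$ is the exact exponent after a factor $n^{-1/2}$ is removed. For large codebooks with arbitrary loss gaps and correlations, we identify the indicator that replaces $r_n$. For unbalanced attacks, we show that the rate depends on the tails of the loss. The earlier exponent becomes infinite for bounded losses, and for Gaussian loss differences the ranking by $r_n$ can be reversed.

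## 1 INTRODUCTION

Quantization is used to make models cheaper to store and to run. Since it discards information, it may also protect the training set against Membership Inference Attacks (MIAs). The Membership Inference Security (MIS) of [2] measures this protection against the best possible attack.

The MIS of a procedure that minimizes an empirical loss over a codebook $\bar\theta_1,\dots,\bar\theta_{K_n}$ was studied in [1]. Let $\delta_k$ and $\sigma_k^2$ be the mean and the variance of the excess loss of $\bar\theta_k$ over the best codeword $\bar\theta_1$. Under four assumptions, recalled below as (A1)–(A4), the main theorem of [1] amounts to

$$1-\mathrm{MIS}\le e^{-(1+o(1))\,n r_n},\qquad r_n=\min_{k\ge2}\frac{\delta_k^2}{2\sigma_k^2}.$$

Three questions remain. First, an upper bound cannot show that one quantizer is safer than another. Second, the assumptions force $K_n=o(n)$, whereas $d$ binary weights already give $2^d$ codewords. Third, the bound does not depend on the relative cost of false positives and false negatives. This paper addresses all three.

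### 1.1 Our contributions

Call an attack criterion *balanced* when the two types of error have equal weight.

- **The exact leakage.** We expand the balanced leakage at finite $n$, with an explicit remainder (Theorem 3.2). Under (A1)–(A4) we obtain its asymptotic equivalent, and in particular
$$1-\mathrm{MIS}=n^{-1/2}e^{-(1+o(1))\,nr_n}$$
(Corollary 3.3). This strengthens the bound of [1], proves the matching lower bound, and justifies ranking by $r_n$.
- **Arbitrary gaps and correlations.** For sub-exponential excess losses, we bound the leakage on both sides by a single Gaussian probability (Theorem 3.4). The resulting exponent is exact for codebooks with $\log K_n=o(n^{1/9}+nr_n)$, whenever it dominates $\log\log K_n$ and $r_n\to0$.
- **Unbalanced attacks.** Under (A1)–(A4) we give two-sided bounds for every unbalanced criterion (Theorem 3.5). For bounded losses, $(nr_n)^{-1}\log(1-\mathrm{MIS})\to-\infty$. For unbounded losses we find the sharp range of gaps in which this persists (Corollary 3.6).

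### 1.2 Related work

**Quantization and privacy.** The closest work is [1], from which we take the setting and the reduction to the event that a suboptimal codeword is selected. We know of no later improvement of its theorem. The effect of quantization on specific attacks has been studied empirically, for instance in [5]. The privacy of noiseless rules with finitely many outcomes has also been analyzed in voting [6].

**Membership inference attacks.** The MIS is expressed as an $f$-divergence in [2], which also bounds it through mutual information and obtains $O(n^{-1/2})$ leakage for empirical means and for discrete data. Turning a generalization gap into an attack, as one of our lower bounds does, goes back to [3]. Loss thresholds calibrated by sample difficulty were derived in [4] from a Gibbs posterior model.

**Deviation estimates.** The exponential rate at which an empirical minimizer misses the optimum is classical [7, 8], and expansions of Bahadur–Rao type [10] for this probability appear in [9]. These works do not treat the dependence of the output on one sample. To control that dependence we use Csiszár's entropy approach to conditional limit theorems [11], with blocks of growing length as in [18] and the dominating points of [19]. Our Lemma A.1 is the entropy proof of the level-one inequality [12]; converse inequalities for halfspaces of the Boolean cube are in [13]. Our Gaussian comparison is a variant of the Cramér-type results of [16]. We prove the version we need with the smooth maximum of [15] and Nazarov's facet argument [14].

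## 2 BACKGROUND AND NOTATIONS

### 2.1 Notations

The training samples $z_1,\dots,z_n$ and a fresh sample $z_0$ are i.i.d. with law $P$. The losses $\ell(\theta,\cdot)$ are square integrable. We write $\|f\|_1=\mathbb E|f(z_0)|$. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$. A nonnegative sequence is $e^{-\omega(a_n)}$ if its logarithm divided by $a_n$ tends to $-\infty$.

### 2.2 MIA accuracy

An attack is a measurable map $\phi$ that takes the model $\hat\theta_n$ and a test point and returns $1$ (member) or $0$. Given a membership probability $\eta\in(0,1)$ and a weight $\lambda>0$, its accuracy is

$$\mathrm{Acc}(\phi)=(1-\eta)\,\mathbb P(\phi(\hat\theta_n,z_0)=0)+\lambda\eta\,\mathbb P(\phi(\hat\theta_n,z_1)=1).$$

Only the ratio $\gamma=(1-\eta)/(\lambda\eta)$ matters below. The balanced case is $\gamma=1$.

### 2.3 Membership inference security (MIS)

**Definition 2.1** ([2]). The MIS is

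$$\mathrm{MIS}=\frac{1-\eta+\lambda\eta-\sup_\phi \mathrm{Acc}(\phi)}{\min(1-\eta,\lambda\eta)}.$$

We call $\Delta_\gamma=1-\mathrm{MIS}$ the *leakage*.

Suppose that $\hat\theta_n=\bar\theta_{\hat k}$ takes finitely many values. Put $p_k=\mathbb P(\hat k=k)$ and $Z_k(z)=\mathbb P(\hat k=k\mid z_1=z)$. Optimizing $\phi$ pointwise gives

$$\Delta_\gamma=\sum_k\mathbb E(Z_k-\gamma p_k)_+\quad(\gamma\ge1),\qquad \Delta_\gamma=\sum_k\mathbb E(p_k-Z_k/\gamma)_+\quad(\gamma\le1).\tag{1}$$

In particular, $\Delta_\gamma\le\Delta_1=\frac12\sum_k\|Z_k-p_k\|_1$.

## 3 SHARP MIS EVALUATION FOR QUANTIZED PROCEDURES

We first describe the procedure and recall the earlier theorem. We then treat balanced attacks, general codebooks and unbalanced attacks in turn. The proofs are in the supplementary materials.

### 3.1 Quantization

The codebook $\{\bar\theta_1,\dots,\bar\theta_{K_n}\}$, with $K_n\ge2$, is listed by nondecreasing expected loss. It may depend on $n$, and we usually leave this dependence implicit. As in the proof in [1], the index $\hat k$ minimizes $\sum_j\ell(\bar\theta_k,z_j)$. Ties may be broken by any rule, possibly randomized, that is symmetric in the samples.

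For $k\ge2$, define

$$L_k=\ell(\bar\theta_k,\cdot)-\ell(\bar\theta_1,\cdot),\qquad \delta_k=\mathbb EL_k,\qquad\sigma_k^2=\operatorname{Var}L_k,$$

$$\xi_k=\frac{\delta_k-L_k}{\sigma_k},\qquad t_k=\frac{\delta_k}{\sigma_k},\qquad x_k=\sqrt n\,t_k .$$

We set $t_k=\infty$ if $\sigma_k=0$. Thus $r_n=\min_kt_k^2/2$. We also use the **Chernoff exponents**

$$I_k=-\log\inf_{s\ge0}\mathbb Ee^{-sL_k},\qquad I_{kl}=-\log\inf_{s,s'\ge0}\mathbb Ee^{-sL_k-s'L_l},\qquad w_k=e^{-nI_k}.$$

**Definition 3.1.** An index $k\ge2$ is *$b$-regular* if $\sigma_k>0$ and $\mathbb Ee^{|\xi_k|/b}\le2$.

Let $\delta=\delta_2$ and $a_n=n\delta^2$, and view $X=(\delta L_k/\delta_k)_{2\le k\le K_n}$ as a random element of $\ell_2$. The assumptions of [1] are the following.

**(A1)** $\delta\to0$ and $a_n\to\infty$.

**(A2)** The limits $\rho_{kl}=\lim\operatorname{Cov}(L_k,L_l)$ and $c_k=\lim\delta/\delta_k$ exist. For some finite $K\ge2$, the matrix $(c_kc_l\rho_{kl})_{2\le k,l\le K}$ is invertible and $c_k^2\rho_{kk}=0$ for all $k>K$.

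**(A3)** $\sup_n\mathbb Ee^{s\|X\|}<\infty$ for every $s>0$.

**(A4)** The laws of $X$ are tight in $\ell_2$.

Under these assumptions, [1] proves that

$$\limsup_n\frac1{a_n}\log\Delta_\gamma\le-J_*,\qquad J_*=\frac1{2\max_kc_k^2\rho_{kk}}.\tag{2}$$

Every coordinate of $X$ has mean $\delta$, so $\delta\sqrt{K_n-1}\le\mathbb E\|X\|$. Hence (A1) and (A3) imply $K_n=O(\delta^{-2})=o(n)$.

### 3.2 Finite-sample theorem and the exact leakage

Our first result uses none of (A1)–(A4). It involves a set $N$ of leading competitors, which we are free to choose. Nothing is assumed about the other codewords.

**Theorem 3.2.** *For every $b>0$ there are constants $C$, $t_0>0$ and $x_0\ge2$ with the following property. Let $N$ be any set of $b$-regular indices with $t_k\le t_0$ and $x_k\ge x_0$. Put $h(u)=e^{-u}\sqrt{1+u+\log(1+|N|)}$ and*

$$W=\sum_{k\in N}w_k,\qquad \Gamma=\frac12\sum_{k\in N}w_k\|\xi_k\|_1+\frac12\Big\|\sum_{k\in N}w_k\xi_k\Big\|_1,$$

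$$R=\sum_{k\notin N\cup\{1\}}h(nI_k)+\sum_{k,l\in N,\ k\ne l}h(nI_{kl}).$$

*Then $W/C\le\Gamma\le W$, and*

$$\Big|\sqrt{2\pi n}\,\Delta_1-\Gamma\Big|\le C\sum_{k\in N}\Big(t_k+\frac{\sqrt{\log x_k}}{x_k}\Big)w_k+CR.\tag{3}$$

*Moreover, for every codebook, every $n$ and every $\gamma$,*

$$\Delta_\gamma\le\sqrt{2/n}\,\sum_{k\ge2}\sqrt{1+nI_k}\;e^{-nI_k}.\tag{4}$$

**Corollary 3.3.** *Assume (A1)–(A4) and take $N=\{2,\dots,K\}$. Then $nr_n\sim J_*a_n$ and*

$$\Delta_1\sim\frac{\Gamma}{\sqrt{2\pi n}},\qquad\qquad \frac{\log(\sqrt n\,\Delta_1)}{nr_n}\longrightarrow-1 .$$

The corollary implies (2). It also shows that $a_n^{-1}\log\Delta_1\to-J_*$ if and only if $a_n/\log n\to\infty$.

It justifies the comparison of quantizers proposed in [1]. If two sequences of codebooks satisfy (A1)–(A4) and $\liminf r_n/r_n'>1$, then $\Delta_1/\Delta_1'\to0$.

The proof also gives an asymptotically optimal attack. When $\hat k=k\in N$, it declares $z$ a member if $L_k(z)<\delta_k$. When $\hat k=1$, it does so if $\sum_{k\in N}w_k\xi_k(z)<0$.

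### 3.3 An MIS indicator for arbitrary codebooks

The remainder $R$ can be large when codewords are nearly redundant or nearly tied with the best one. The next result covers these cases.

**Definition** (Gaussian indicator). Let $(G_k)_{k\ge2}$ be a centered Gaussian vector with the covariance of $(\xi_k)_{k\ge2}$. Set

$$q=\mathbb P(G_k\ge x_k\text{ for some }k\ge2),\qquad \tilde r_n=-\frac1n\log q.$$

Like $r_n$, this indicator is attack-free and depends only on the first two moments of the losses.

**Theorem 3.4.** *Suppose that every $k\ge2$ is $b$-regular. Put $H=\log(eK_n/q)$ and $y=\max(1,\sqrt{2nr_n})$.*

*(a) There are $c,C>0$, depending only on $b$, such that whenever $H\le cn^{1/9}$,*

$$\frac{c\,y}{\log(e+H/y^2)}\;q\ \le\ \sqrt n\,\Delta_1\ \le\ C\sqrt H\,q .$$

*(b) Suppose that $b$ is fixed, $r_n\to0$, $\log K_n=o(n^{1/9}+nr_n)$ and $n\tilde r_n/\log\log(3K_n)\to\infty$. Then*

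$$\frac{\log(\sqrt n\,\Delta_1)}{n\tilde r_n}\longrightarrow-1 .$$

The two indicators are related by

$$\bar\Phi(\sqrt{2nr_n})\le q\le K_ne^{-nr_n}.\tag{5}$$

If $\log K_n=O(y^2)$, the two bounds in (a) therefore agree up to a constant. If $r_n\to0$ and $\log K_n=o(nr_n)$, then $\tilde r_n\sim r_n$, so the exponent of [1] is exact whatever the covariance. Throughout the range of (b), that exponent is exact if and only if $\tilde r_n\sim r_n$.

### 3.4 Unbalanced attacks

Assume (A1)–(A4). Put $L=(L_2,\dots,L_K)$, $\mu=(1/c_k)_{2\le k\le K}$ and $\Sigma=(\rho_{kl})_{2\le k,l\le K}$. For $2\le k\le K$, define

$$\mathcal C_k=\{u\in\mathbb R^{K-1}:u_k\le0,\ u_k\le u_l\text{ for all }l\},\qquad J_k=\min_{u\in\mathcal C_k}\tfrac12(u-\mu)^\top\Sigma^{-1}(u-\mu).$$

Let $u^k$ be the minimizer and let $g_k=\Sigma^{-1}(u^k-\mu)$. The union of the cones $\mathcal C_k$ is the union of the halfspaces $\{u_k\le0\}$, so $\min_kJ_k=J_*$.

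**Theorem 3.5.** *Assume (A1)–(A4) and fix $\gamma\ne1$. With $\pm$ denoting the sign of $\log\gamma$, put*

$$\Psi_n(\tau,B)=\sum_{k=2}^Ke^{-a_nJ_k}\,P\big(\pm\delta\langle g_k,L\rangle>\tau,\ \delta|L|\le B\big).$$

*For all fixed $B>0$ and $0<\tau_-<|\log\gamma|<\tau_+$,*

$$e^{-o(a_n)}\Psi_n(\tau_+,B)-e^{-\omega(a_n)}\le\Delta_\gamma\le e^{o(a_n)}\Psi_n(\tau_-,B)+P(\delta|L|>B)+e^{-\omega(a_n)}.$$

At this scale, only samples with an excess loss of magnitude at least of order $1/\delta$ are exposed.

**Corollary 3.6.** *Assume (A1)–(A4) and fix $\gamma\ne1$.*

*(i) We have $a_n^{-1}\log\Delta_\gamma\to-\infty$ in each of the following cases:*

- *the loss is bounded;*
- *$\sup_n\mathbb Ee^{c|L|^2}<\infty$ for some $c>0$, and $n\delta^4\to0$;*
- *$n\delta^3=O(1)$.*

*(ii) If $L$ is Gaussian and $n\delta^4\to\kappa\in(0,\infty]$, then*

$$\frac1{a_n}\log\Delta_\gamma\longrightarrow-\min_{2\le k\le K}\Big(J_k+\frac{(\log\gamma)^2}{4\kappa J_k}\Big).$$

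*(iii) For every sequence $\delta\to0$ with $n\delta^3\to\infty$, there is an example with two codewords, satisfying (A1)–(A4), in which $a_n^{-1}\log\Delta_\gamma\to-J_*$.*

Parts (ii) and (iii) show that the thresholds $n^{-1/4}$ and $n^{-1/3}$ in (i) are sharp.

## 4 APPLICATION TO ONE-BIT QUANTIZATION

Let $z$ have i.i.d. standard normal coordinates $z^{(i)}$. Take $\ell(\theta,z)=\frac12\sum_{i\le d}(\theta_i-z^{(i)})^2$ and the codebook $\{t-\frac12,t+\frac12\}^d$, where $0<t\to0$ and $nt^2\to\infty$. The procedure computes the sample mean and rounds each coordinate to one bit.

The codeword that takes the upper value on a set $S$ of coordinates has excess loss $\sum_{i\in S}(t-z^{(i)})$. Hence $r_n=t^2/2$, and this codeword has Chernoff exponent $|S|r_n$.

**Many weights.** Let $d\le e^{\alpha nr_n}$ with $\alpha\in(0,1)$, and let $N$ consist of the $d$ singletons. Then $W=de^{-nr_n}$ and $I_{kl}=2r_n$ on $N$. Also

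$$R\le C\sqrt{nr_n}\Big(W^2+\sum_{j\ge2}\frac{\sqrt j\,W^j}{j!}\Big)=o(W).$$

Theorem 3.2 gives

$$\Delta_1\sim\frac{d+\sqrt d}{2\pi\sqrt n}\,e^{-nr_n}.$$

This holds although $K_n=2^d$ may be doubly exponential in $nr_n$. For $d=\lfloor e^{\alpha nr_n}\rfloor$ the true exponent is $(1-\alpha)nr_n$, so $r_n$ overstates the security.

**A reversed ranking.** Let $d=1$ and $t=\beta n^{-1/4}$. Corollaries 3.3 and 3.6(ii) give

$$-\log\Delta_1\sim\frac{\sqrt n}2\beta^2,\qquad-\log\Delta_\gamma\sim\frac{\sqrt n}2\Big(\beta^2+\frac{(\log\gamma)^2}{\beta^2}\Big).$$

On the range $\beta^2<|\log\gamma|$, increasing $\beta$ increases $r_n$ and reduces the balanced leakage. Yet it multiplies the unbalanced leakage by a factor exponential in $\sqrt n$.

## 5 CONCLUSION, LIMITATIONS AND PERSPECTIVES

Under its original assumptions, the indicator $r_n$ is the exact exponent for balanced attacks, and the leakage has an explicit asymptotic equivalent. For larger codebooks, $\tilde r_n$ takes its place. For unbalanced attacks, two moments of the losses do not determine the rate.

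Like the theorem of [1], our results concern minimization over the codebook. Rounding an unconstrained minimizer is the same procedure in Section 4, but not in general. We have not optimized the power $1/9$ in Theorem 3.4, and our analysis of unbalanced attacks retains (A1)–(A4). Estimating $\tilde r_n$ for trained networks is left for future work.

---

# Supplementary Materials

## A The influence of one sample

We use three standard properties of relative entropy.

- Pinsker's inequality: $\|Q-P\|_1^2\le2\,\mathrm{KL}(Q\|P)$.
- The variational bound: $\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^f$.
- Superadditivity: the entropy of a law relative to a product measure is at least the sum of the relative entropies of its marginals on disjoint blocks.

For a symmetric function $F$ of $(z_1,\dots,z_n)$, set

$$\Pi F(z)=\mathbb E[F\mid z_1=z]-\mathbb EF .$$

Let $F_k=\mathbb P(\hat k=k\mid z_1,\dots,z_n)$. Then $\Pi F_k=Z_k-p_k$ and $\sum_k\Pi F_k=0$, so

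$$\Delta_1=\frac12\sum_{k\ge2}\|\Pi F_k\|_1+\frac12\Big\|\sum_{k\ge2}\Pi F_k\Big\|_1.\tag{6}$$

The function $\psi(p)=p\sqrt{\log(e/p)}$ is increasing and concave on $[0,1]$, with $\psi(0)=0$. Consequently, for numbers in $[0,1]$, the inequality $p\le\sum_ip_i$ implies $\psi(p)\le\sum_i\psi(p_i)$.

**Lemma A.1.** *Let $F$ be symmetric with values in $[0,1]$ and mean $p>0$. Let $Q$ be the law of $z_1$ under $p^{-1}F\,dP^{\otimes n}$. Then*

$$\mathrm{KL}(Q\|P)\le\frac1n\log\frac1p,\qquad\|\Pi F\|_1=p\|Q-P\|_1\le\sqrt{2/n}\;\psi(p).$$

*Proof.* Superadditivity gives $n\,\mathrm{KL}(Q\|P)\le\mathbb E[(F/p)\log(F/p)]\le\log(1/p)$. Since $\Pi F=p(dQ/dP-1)$, the second claim follows from Pinsker's inequality. ∎

## B Proof of Theorem 3.2

In this section and in Section D, constants depend only on $b$. The theorem follows from an expansion for a single competitor, together with a bound on the overlap between competitors.

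**Proposition B.1.** *There are $t_0>0$ and $x_0\ge2$ for which the following holds. Let $\xi$ have mean $0$ and variance $1$, with $\mathbb Ee^{|\xi|/b}\le2$. Let $t\le t_0$ and $x=\sqrt n\,t\ge x_0$, and put $I=\sup_{s\ge0}(st-\log\mathbb Ee^{s\xi})$. Let $F$ be symmetric, with*

$$\mathbf 1\Big\{\sum_j\xi(z_j)>nt\Big\}\le F\le\mathbf 1\Big\{\sum_j\xi(z_j)\ge nt\Big\}.$$

*Then*

$$I=\frac{t^2}2(1+O(t)),\qquad\mathbb EF=\frac{e^{-nI}}{\sqrt{2\pi}\,x}\big(1+O(t+x^{-2})\big),\tag{7}$$

$$\Big\|\Pi F-\frac{e^{-nI}}{\sqrt{2\pi n}}\,\xi\Big\|_1\le C\Big(t+\frac{\sqrt{\log x}}x\Big)\frac{e^{-nI}}{\sqrt n}.\tag{8}$$

*Proof of Proposition B.1.* We prove (7) by Cramér's change of measure. Let $\Lambda(s)=\log\mathbb Ee^{s\xi}$. For $0\le s\le1/(2b)$, the third absolute moment of $\xi$ under $e^{s\xi-\Lambda(s)}P$ is bounded. Hence $\Lambda''(s)=1+O(s)$.

For small $t_0$, the equation $\Lambda'(s)=t$ therefore has a solution $s=t+O(t^2)$, and $I=st-\Lambda(s)=t^2/2+O(t^3)$. Under $\tilde P=e^{s\xi-\Lambda(s)}P$, the variable $\xi$ has mean $t$ and variance $v^2=1+O(t)$. Put

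$$V=\frac{1}{v\sqrt n}\sum_j(\xi(z_j)-t),\qquad \alpha=sv\sqrt n=x(1+O(t)).$$

Then $\mathbb EF=e^{-nI}\,\tilde{\mathbb E}[Fe^{-\alpha V}]$.

The functions $e^{-\alpha u}\mathbf 1\{u>0\}$ and $e^{-\alpha u}\mathbf 1\{u\ge0\}$ have total variation $2$. The Berry–Esseen theorem thus gives

$$\tilde{\mathbb E}[Fe^{-\alpha V}]=\int_0^\infty e^{-\alpha u}\varphi(u)\,du+O(n^{-1/2})=\frac{1+O(\alpha^{-2})}{\sqrt{2\pi}\,\alpha}+O(t/x).$$

This proves (7). Choose $t_0$ and $x_0$ so that the relative error in $\mathbb EF$ is at most $1/2$.

Let $Q$ be as in Lemma A.1. By symmetry, $\mathbb E_Q\xi\ge t$. Therefore

$$\mathrm{KL}(Q\|\tilde P)=\mathrm{KL}(Q\|P)-s\,\mathbb E_Q\xi+\Lambda(s)\le\frac1n\log\frac1{\mathbb EF}-I\le\frac{C\log x}n.$$

Taylor's formula gives $\|e^{s\xi-\Lambda(s)}-1-t\xi\|_1\le Ct^2$. Combining this with Pinsker's inequality,

$$\Big\|\frac{dQ}{dP}-1-t\xi\Big\|_1\le Ct\Big(t+\frac{\sqrt{\log x}}x\Big).$$

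Multiplying by $\mathbb EF$ and using (7) proves (8). ∎

*Proof of Theorem 3.2.* Let $S_k=\sum_jL_k(z_j)$ and $E_k=\{S_k\le0\}$. We have $F_k\le\mathbf 1_{E_k}$. Chernoff's bound gives $\mathbb P(E_k)\le w_k$ and $\mathbb P(E_k\cap E_l)\le e^{-nI_{kl}}$. By Lemma A.1,

$$\|\Pi F_k\|_1\le\sqrt{2/n}\;\psi(w_k)\qquad(k\ge2).\tag{9}$$

Together with (6), this proves (4).

For $k\in N$, the fourth moment of $\xi_k$ is bounded, so $c\le\|\xi_k\|_1\le1$ by Hölder's inequality. This gives the bounds on $\Gamma$.

For $k\in N$, put $F_k^*=\max(F_k,\mathbf 1\{S_k<0\})$. Proposition B.1 applies to $F_k^*$ with $(\xi,t,I)=(\xi_k,t_k,I_k)$. To compare $F_k^*$ with $F_k$, consider the disjoint events

$$A_k=E_k\setminus\bigcup_{l\in N\setminus\{k\}}E_l .$$

On $A_k\cap\{S_k<0\}$, neither the index $1$ nor another index of $N$ can be selected. Hence

$$0\le F_k^*-F_k\le\sum_{l\in N\setminus\{k\}}\mathbf 1_{E_k\cap E_l}+\sum_{l\notin N\cup\{1\}}\mathbf 1_{A_k}F_l .$$

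By concavity, for each $l\notin N\cup\{1\}$,

$$\sum_{k\in N}\psi\big(\mathbb E[\mathbf 1_{A_k}F_l]\big)\le|N|\,\psi(w_l/|N|)\le h(nI_l).$$

Applying Lemma A.1 to each $F_k^*-F_k$, we obtain

$$\sum_{k\in N}\|\Pi F_k^*-\Pi F_k\|_1\le\sqrt{2/n}\;R.\tag{10}$$

In (6), replace $\Pi F_k$ by $w_k\xi_k/\sqrt{2\pi n}$ if $k\in N$, and by $0$ otherwise. The result is $\Gamma/\sqrt{2\pi n}$. The error is at most the sum of the $L^1$ errors, which (8), (9) and (10) bound as claimed in (3). ∎

## C Proof of Corollary 3.3

**Proposition C.1.** *Under (A1)–(A4),*

$$\max_{k>K}\operatorname{Var}X_k\to0\qquad\text{and}\qquad\sum_{k>K}e^{-nI_k/2}=e^{-\omega(a_n)}.$$

*Proof of Proposition C.1.* Compact subsets of $\ell_2$ have uniformly small tails, and $\sup_n\mathbb E\|X\|^4<\infty$ by (A3). Thus (A4) implies that $\sup_n\mathbb E\sum_{k>m}X_k^2\to0$ as $m\to\infty$. For each fixed $k>K$, (A2) gives $\operatorname{Var}X_k\to0$. The first claim follows.

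Let $Y=\mathbb EX-X$ and $v_k=\mathbb E[Y_k^2e^{\|Y\|}]$. By (A3), $\sum_kv_k\le C$. By the Cauchy–Schwarz inequality, $v_k\le C(\operatorname{Var}X_k)^{1/2}$. Hence $\bar v=\max_{k>K}v_k\to0$.

For $0\le s\le1$ we have $\log\mathbb Ee^{sY_k}\le s^2v_k/2$. Since $X_k=\delta-Y_k$ is a positive multiple of $L_k$,

$$I_k\ge\sup_{0\le s\le1}\Big(s\delta-\frac{s^2v_k}2\Big)\ge\min\Big(\frac{\delta^2}{2v_k},\frac\delta2\Big).$$

Using $e^{-u}\le1/u$, we get

$$\sum_{k>K}e^{-nI_k/2}\le e^{-a_n/(8\bar v)}\sum_{k>K}\frac{8v_k}{a_n}+K_ne^{-n\delta/4}.$$

The first term is $e^{-\omega(a_n)}$. So is the second, because $K_n=o(n)$ and $n\delta$ dominates both $\sqrt n$ and $a_n$. ∎

*Proof of Corollary 3.3.* For $k\in N$, invertibility gives $\operatorname{Var}X_k\to c_k^2\rho_{kk}>0$. By (A3), these indices are $b$-regular for some fixed $b$ and all large $n$. Since $t_k^2=\delta^2/\operatorname{Var}X_k$, we have $t_k\to0$ and $x_k\to\infty$ on $N$.

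By Proposition C.1, $t_*=\min_kt_k$ is eventually attained in $N$. Thus $nr_n\sim J_*a_n$, and (7) gives $W=e^{-(1+o(1))nr_n}$.

Invertibility also provides $\varrho\in[0,1)$ such that, for large $n$, $\mathbb E\xi_k\xi_l\le\varrho$ for all distinct $k,l\in N$. With $s=t_*/(1+\varrho)$,

$$I_{kl}\ge s(t_k+t_l)-\log\mathbb Ee^{s(\xi_k+\xi_l)}\ge2st_*-(1+\varrho)s^2-O(s^3)=\Big(\frac2{1+\varrho}+o(1)\Big)r_n .$$

As $2/(1+\varrho)>1$, the pair terms of $R$ are $o(W)$. The other terms are $o(W)$ by Proposition C.1, since $h(u)\le Ce^{-u/2}$. The right side of (3) is therefore $o(W)=o(\Gamma)$, and both claims follow. ∎

## D Proof of Theorem 3.4

Assume that all indices $k\ge2$ are $b$-regular. We may take $b\ge2$, so that a standard normal variable satisfies the same moment bound. Put

$$\varepsilon=\mathbb P(\hat k\ne1),\qquad H_\varepsilon=\log(eK_n/\varepsilon),\qquad V_k=\frac1{\sqrt n}\sum_j\xi_k(z_j),\qquad x_*=\min_kx_k .$$

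The procedure maximizes the score $\sigma_k(V_k-x_k)$, where the index $1$ has score $0$. In particular, $V_k\ge x_k\ge0$ on $\{\hat k=k\}$. The theorem follows from two propositions.

**Proposition D.1.** *If $\varepsilon>0$, then $\sqrt n\,\Delta_1\le\varepsilon\sqrt{2H_\varepsilon}$. If moreover $H_\varepsilon\le cy\sqrt n$, then*

$$\sqrt n\,\Delta_1\ge\frac{c\,\varepsilon y}{\log(e+H_\varepsilon/y^2)}.$$

**Proposition D.2.** *If $H\le cn^{1/9}$, then $cq\le\varepsilon\le Cq$.*

*Proof of Proposition D.1.* The upper bound follows from (6), Lemma A.1 and the concavity of $\psi$. For the lower bound, we first show that

$$\mathbb P(\hat k\ne1,\ V_{\hat k}\ge y)\ge c_0\varepsilon\tag{11}$$

for some constant $c_0>0$. This is immediate if $x_*\ge1$.

Otherwise, choose $k_0$ with the largest $\sigma_k$ among the indices with $x_k<1$. On the event $\{V_{k_0}\ge2\}$, we have $\hat k\ne1$ and $\sigma_{\hat k}(V_{\hat k}-x_{\hat k})\ge\sigma_{k_0}$. Either $x_{\hat k}\ge1$ or $\sigma_{\hat k}\le\sigma_{k_0}$, and in both cases $V_{\hat k}\ge1=y$. The hypothesis forces $n\ge c^{-2}$, so for small $c$ the Berry–Esseen theorem gives $\mathbb P(V_{k_0}\ge2)\ge c_0$. This proves (11).

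Call $k\ge2$ *good* if

$$p_k\ge\frac{c_0\varepsilon}{4K_n}\qquad\text{and}\qquad\mathbb P(V_k\ge y\mid\hat k=k)\ge\frac{c_0}4 .$$

By (11), the good indices have total probability at least $c_0\varepsilon/2$. Fix one of them, and let $Q$ be the law of $z_1$ given $\hat k=k$. By symmetry and Lemma A.1,

$$\mathbb E_Q\xi_k\ge m:=\frac{c_0y}{4\sqrt n},\qquad\mathrm{KL}(Q\|P)\le D:=\frac{CH_\varepsilon}n.$$

Let $\xi'$ be $\xi_k$ clipped to $[-T,T]$, and put $\zeta=\xi_k-\xi'+\mathbb E\xi'$. Then $\mathbb E\zeta=0$. For $0<s\le1/(4b)$, regularity gives

$$\log\mathbb Ee^{s\zeta}\le\tfrac12s^2\,\mathbb E[\zeta^2e^{s|\zeta|}]\le Cs^2e^{-T/(2b)}.$$

The variational bound then yields

$$m\le(\mathbb E_Q-\mathbb E)\xi'+\mathbb E_Q\zeta\le T\|Q-P\|_1+\frac Ds+Cse^{-T/(2b)}.$$

Take $s=4D/m$, which is at most $1/(4b)$ by hypothesis. Take $T=C'\log(e+D/m^2)$ with $C'$ large. Each of the last two terms is then at most $m/4$, so

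$$\|\Pi F_k\|_1=p_k\|Q-P\|_1\ge\frac{p_km}{2T}.$$

Since $D/m^2\le CH_\varepsilon/y^2$, summing over the good indices in (6) completes the proof. ∎

*Proof of Proposition D.2.* Put $M(v)=\max_k(v_k-x_k)$ and $\alpha=H^{-1/2}\le1$. We have

$$\mathbb P(M(V)>0)\le\varepsilon\le\mathbb P(M(V)\ge0).$$

*Step 1: shifting the Gaussian threshold.* We show that, for an absolute constant $C_0\ge1$,

$$\mathbb P(M(G)\ge-\alpha)\le C_0q,\qquad\mathbb P(M(G)\ge\alpha)\ge q/C_0.\tag{12}$$

At any level $u\ge-1$, the indices with $x_k>1+2\sqrt H$ contribute at most $K_ne^{-2H}\le q/2$ to $\mathbb P(M(G)\ge u)$. Delete them. Among coordinates that are almost surely equal, keep only one with the smallest $x_k$.

Let $M_0$ be the remaining maximum. It is almost surely attained at a single index, and $q/2\le\mathbb P(M_0\ge0)\le q$. With $\varrho_{kl}=\mathbb EG_kG_l$, the event

$$\Omega_k=\{G_l-\varrho_{kl}(G_k-x_k-u)<x_l+u\ \text{ for all remaining }l\ne k\}$$

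is independent of $G_k$. The density of $M_0$ at $u$ is $\sum_k\varphi(x_k+u)\mathbb P(\Omega_k)$.

On $\Omega_k\cap\{G_k>x_k+u\}$, the index $k$ is the unique maximizer. These events are therefore disjoint, and

$$\mathbb P(M_0>u)\ge\sum_k\bar\Phi(x_k+u)\,\mathbb P(\Omega_k).$$

Since $\varphi(v)\le(1+v_+)\bar\Phi(v)$, the function $u\mapsto\log\mathbb P(M_0>u)$ is $5\sqrt H$-Lipschitz on $[-1,1]$. This proves (12).

*Step 2: smoothing.* Put $A=\log(8C_0)$ and $\beta=AH^{3/2}$, and define

$$U(v)=\sum_ke^{\beta(v_k-x_k-u)},\qquad f_u=\frac U{1+U}.$$

Since $K_ne^{-\beta\alpha}\le qe^{-A}$,

$$\tfrac12\mathbf 1\{M\ge u\}\le f_u\le\mathbf 1\{M>u-\alpha\}+qe^{-A}.\tag{13}$$

Let $\pi_k(v)=e^{\beta(v_k-x_k-u)}/U(v)$. The function $\chi(U)=U/(1+U)$ satisfies $|\chi^{(j)}(U)|U^j\le j!\,\chi(U)$. By the chain rule and Jensen's inequality, the third derivative of $f_u$ in a direction $v'$ is at most $13\beta^3f_u\sum_k\pi_k|v'_k|^3$ in absolute value.

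Along the segment from $v$ to $v+v'$, the value of $f_u$ changes by a factor at most $e^{\beta\|v'\|_\infty}$, and each $\pi_k$ by a factor at most $e^{2\beta\|v'\|_\infty}$. The remainder in the second-order Taylor expansion of $f_u(v+v')$ at $v$ is thus at most

$$3\beta^3f_u(v)\sum_k\pi_k(v)\,|v'_k|^3e^{3\beta\|v'\|_\infty}.\tag{14}$$

*Step 3: replacement.* Let $v'$ be $\xi/\sqrt n$ or $G/\sqrt n$. For $0\le s\le\sqrt n/b$, Jensen's inequality gives

$$\mathbb Ee^{s\|v'\|_\infty}\le(2K_n)^{sb/\sqrt n}.$$

If $H\le cn^{1/9}$ with $c$ small, it follows that $\mathbb Ee^{6\beta\|v'\|_\infty}\le2$. By the Cauchy–Schwarz inequality, the expectation of (14) is at most $C\beta^3n^{-3/2}f_u(v)$. Also,

$$\mathbb Ef_u(v+v')\ge f_u(v)\,\mathbb Ee^{-\beta\|v'\|_\infty}\ge f_u(v)/2.$$

The two choices of $v'$ have the same first two moments. Replacing one summand of $V$ by an independent Gaussian summand therefore multiplies the expectation of $f_u$ by $1+O(\beta^3n^{-3/2})$. Since $\beta^3/\sqrt n\le A^3c^{9/2}$, making all $n$ replacements gives, for small $c$,

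$$\frac12\le\frac{\mathbb Ef_u(V)}{\mathbb Ef_u(G)}\le2.$$

Combining this with (12) and (13), we conclude that

$$\varepsilon\le2\,\mathbb Ef_0(V)\le4(C_0+1)q,\qquad\varepsilon\ge\mathbb Ef_\alpha(V)-qe^{-A}\ge\frac q{8C_0}.\qquad∎$$

*Proof of Theorem 3.4.* In (a), Proposition D.2 gives $H_\varepsilon=H+O(1)$. After decreasing $c$, Proposition D.1 applies and gives both bounds.

For (b), put $u_n=n\tilde r_n$. Then $u_n\to\infty$ and $H=1+\log K_n+u_n$. Along those $n$ for which $H\le cn^{1/9}$, part (a) gives

$$|\log(\sqrt n\,\Delta_1)+u_n|\le C\log(eH)=o(u_n).$$

Along the remaining $n$, we have $H>cn^{1/9}$, and also $H\ge nr_n$ by (5). Thus $\log K_n=o(H)$, and so $\log K_n=o(u_n)$. Now (5) gives $x_*\to\infty$ and $u_n\sim x_*^2/2$.

Apply (7) to each $\xi_k$ at the common level $t=\sqrt{2r_n}\to0$. It shows that $\mathbb P(V_k>x_*)$ and $\mathbb P(V_k\ge x_*)$ equal $e^{-(1+o(1))u_n}$, uniformly in $k$. An index with $x_k=x_*$ and a union bound then give $\varepsilon=e^{-(1+o(1))u_n}$.

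Hence $H_\varepsilon\sim x_*^2/2=o(y\sqrt n)$, and Proposition D.1 yields $\log(\sqrt n\,\Delta_1)\sim-u_n$. ∎

## E Proofs of Theorem 3.5 and Corollary 3.6

When $\hat k>K$, replace it by the smallest empirical minimizer among the first $K$ indices. By Proposition C.1, this changes the output with probability $e^{-\omega(a_n)}$. By (1), it changes $\Delta_\gamma$ by $e^{-\omega(a_n)}$. In proving Theorem 3.5 we may therefore assume $K_n=K$. The theorem then follows from a limit for the likelihood ratio.

**Proposition E.1.** *Assume (A1)–(A4) with $K_n=K$. For $2\le k\le K$ and every $B>0$,*

$$p_k=e^{-(J_k+o(1))a_n},\qquad\sup_{z:\ \delta|L(z)|\le B}\Big|\frac{Z_k(z)}{p_k}-e^{\delta\langle g_k,L(z)\rangle}\Big|\longrightarrow0 .$$

*Proof of Proposition E.1.* We drop the index $k$ from $\mathcal C$, $J$ and $g$. The set $\mathcal C$ is a closed convex cone with nonempty interior $\mathcal C^\circ$. The optimality conditions at $u^k$ are

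$$\langle g,u^k\rangle=0,\qquad\langle g,u\rangle\ge0\quad\text{for all }u\in\mathcal C.$$

Since $g^\top\Sigma g=2J$, they imply $\langle g,\mu\rangle=-2J$.

Write $T_m=\sum_{j\le m}L(z_j)$, extending the i.i.d. sample as needed, and set

$$f(v)=\mathbb P(\delta T_{n-1}+v\in\mathcal C),\qquad f^\circ(v)=\mathbb P(\delta T_{n-1}+v\in\mathcal C^\circ).$$

Whatever the tie-breaking rule,

$$f^\circ(\delta L(z))\le Z_k(z)\le f(\delta L(z)).\tag{15}$$

*Step 1: moderate deviations.* By (A2), $c_l>0$ for $l\le K$. By (A3), every exponential moment of $|L|$ is then bounded in $n$. Hence, for fixed $v$,

$$\log\mathbb Ee^{\delta\langle v,L\rangle}=\delta^2\big(\langle v,\mu\rangle+\tfrac12v^\top\Sigma v+o(1)\big).\tag{16}$$

The Gärtner–Ellis theorem [17, Theorem 2.3.6] states that if the scaled logarithmic moment generating functions converge to a finite differentiable function, then the large deviation principle holds with its Legendre transform as rate.

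For $n'\sim n$, it applies to $T_{n'}/(n\delta)$ at speed $a_n$, with rate $\frac12(u-\mu)^\top\Sigma^{-1}(u-\mu)$. Both $\mathbb P(T_{n'}\in\mathcal C)$ and $\mathbb P(T_{n'}\in\mathcal C^\circ)$ therefore equal $e^{-(J+o(1))a_n}$. Taking $n'=n$ gives the estimate of $p_k$.

*Step 2: the conditional law of a block.* Let $m=\lceil\delta^{-2}\rceil=o(n)$ and $n'=n-1+m$. Let $A=\{T_{n'}\in\mathcal C\}$ and $\mathbb Q=P^{\otimes n'}(\cdot\mid A)$. Define

$$\tilde P=e^{\delta\langle g,L\rangle-\Lambda_n}P,\qquad\Lambda_n=\log\mathbb Ee^{\delta\langle g,L\rangle}.$$

By (16), $\Lambda_n=-(J+o(1))\delta^2$. Since $\langle g,T_{n'}\rangle\ge0$ on $A$,

$$\mathrm{KL}(\mathbb Q\|\tilde P^{\otimes n'})=-\log\mathbb P(A)-\delta\,\mathbb E_{\mathbb Q}\langle g,T_{n'}\rangle+n'\Lambda_n\le o(a_n).$$

There are $\lfloor n'/m\rfloor\sim a_n$ disjoint blocks of length $m$, all with the same law $\mathbb Q_m$. Superadditivity gives $\mathrm{KL}(\mathbb Q_m\|\tilde P^{\otimes m})\to0$.

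Put $Y=\delta T_m$. With respect to $P^{\otimes m}$, the laws $\mathbb Q_m$ and $\tilde P^{\otimes m}$ have densities $f(Y)/\mathbb P(A)$ and $e^{\langle g,Y\rangle-m\Lambda_n}$. Set $\nu=\mathbb P(A)e^{-m\Lambda_n}$. Since $m\Lambda_n\to-J$, Pinsker's inequality gives

$$\mathbb E\big|f(Y)/\nu-e^{\langle g,Y\rangle}\big|\to0.\tag{17}$$

*Step 3: uniform convergence.* By the central limit theorem for triangular arrays, $Y$ converges in law to $\mathcal N(\mu,\Sigma)$, which gives positive mass to every open ball.

Let $v_n\to v$. Choose balls $O^\pm$ whose closures lie in $v\pm\mathcal C^\circ$. By (17), there are points $v_n^\pm\in O^\pm$ with

$$f(v_n^\pm)/\nu-e^{\langle g,v_n^\pm\rangle}\to0.$$

For large $n$, both $v_n-v_n^-$ and $v_n^+-v_n$ lie in $\mathcal C^\circ$. Since $\mathcal C+\mathcal C^\circ\subset\mathcal C^\circ$,

$$f(v_n^-)\le f^\circ(v_n)\le f(v_n)\le f(v_n^+).$$

The balls can be chosen in an arbitrarily small neighborhood of $v$. It follows that $f/\nu$ and $f^\circ/\nu$ both converge to $e^{\langle g,\cdot\rangle}$, uniformly on compact sets.

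*Step 4: normalization.* In view of (15), it remains to prove that $p_k\sim\nu$. Let $Q$ be the law of $z_1$ given $\hat k=k$. Lemma A.1 and Step 1 give $\|Q-P\|_1=O(\delta)$, so $Q(\delta|L|\le1)\to1$. Since $\delta L\to0$ in probability, (15) and Step 3 give

$$p_k\,Q(\delta|L|\le1)=\mathbb E\big[Z_k\mathbf 1\{\delta|L|\le1\}\big]=\nu(1+o(1)).\qquad∎$$

*Proof of Theorem 3.5.* The integrands in (1) sum to at most $1$. The samples with $\delta|L|>B$ therefore contribute at most $P(\delta|L|>B)$.

On $\{\delta|L|\le B\}$, Proposition E.1 gives $Z_1\to1$ uniformly, and $p_1\to1$. Since $\gamma\ne1$, the term $k=1$ vanishes on this set for large $n$.

For $k\ge2$, on the same set and for large $n$, Proposition E.1 shows that the integrand is at most $Cp_k$. It is zero unless $\pm\delta\langle g_k,L\rangle>\tau_-$, and it is at least $cp_k$ when $\pm\delta\langle g_k,L\rangle>\tau_+$. Here $c,C>0$ do not depend on $n$. Inserting $p_k=e^{-(J_k+o(1))a_n}$ proves both bounds. ∎

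*Proof of Corollary 3.6.* (i) Choose $B$ with $B\max_k|g_k|<\tau_-$, so that $\Psi_n(\tau_-,B)=0$. It suffices to show that $P(\delta|L|>B)=e^{-\omega(a_n)}$.

In the first case, this probability is eventually zero. In the second, it is at most $Ce^{-cB^2/\delta^2}$, and $\delta^{-2}=a_n/(n\delta^4)$. In the third, it is at most $C_se^{-sB/\delta}$ for every $s>0$, and $\delta^{-1}=a_n/(n\delta^3)$.

(ii) The variable $\delta\langle g_k,L\rangle$ is Gaussian, with mean $O(\delta^2)$ and variance $(2J_k+o(1))\delta^2$. For large $n$, we also have $P(\delta|L|>B)\le e^{-cB^2/\delta^2}$, where $c>0$ does not depend on $B$. Hence, for $B$ large enough,

$$\Psi_n(\tau_\pm,B)=\sum_{k=2}^K\exp\Big(-a_nJ_k-\frac{\tau_\pm^2+o(1)}{4J_k\delta^2}\Big).$$

If $\kappa<\infty$, a large $B$ also makes $P(\delta|L|>B)$ negligible compared with this sum. The claim follows from Theorem 3.5 on letting $\tau_\pm\to|\log\gamma|$.

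If $\kappa=\infty$, the same formula gives the lower bound $-J_*$. The upper bound follows from $\Delta_\gamma\le\Delta_1$ and Corollary 3.3.

(iii) Let $P$ be uniform on $[0,1]$ and fix $B_0>\tau_+$. Let $\zeta$ have a symmetric law, with $|\zeta|=B_0/\delta$ with probability $e^{-\sqrt{n\delta}}$ and $|\zeta|=1$ otherwise. Take as the losses of $\bar\theta_1$ and $\bar\theta_2$ the negative and positive parts of $\delta+\zeta$, so that $L_2=\delta+\zeta$.

Since $n\delta^3\to\infty$, we have $\delta^{-1}=o(\sqrt{n\delta})$ and $\sqrt{n\delta}=o(a_n)$. The first relation gives (A3) and $\operatorname{Var}L_2\to1$. Thus (A1)–(A4) hold, with $J_*=1/2$ and $g_2=-1$. The second relation gives

$$\Psi_n(\tau_+,B_0+1)\ge\tfrac12e^{-a_n/2-\sqrt{n\delta}}=e^{-(J_*+o(1))a_n}$$

for large $n$. Theorem 3.5 now gives the lower bound, and Corollary 3.3 gives the upper bound. ∎
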